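# THE EXACT CONVERGENCE RATE OF PREIMAGE STATE DISTRIBUTION MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case convergence rate of preimage matching (PIM), which repeatedly matches a policy's state occupancy to the distribution of states that precede a goal. PIM was claimed to improve monotonically under general $f$-divergences. We show that this claim is false: for every fixed strictly convex $f$, there is a four-state MDP on which PIM converges to the worst policy. We then prove a faster rate than the one claimed, by letting the divergence change between iterations. A hockey-stick divergence with a suitable threshold gives monotone convergence to the optimal value in every finite MDP. For an absorbing goal and initial goal occupancy $J_0>0$, relative error $\delta$ takes at most $\log^*(1/J_0)+3/\delta+2$ iterations, where $\log^*$ is the iterated logarithm. This count does not depend on the discount factor or the size of the MDP. The underlying recursion is exactly optimal: for every discount factor and number of iterations, no choice of $f$-divergences has a better worst case. A schedule of smooth divergences fixed in advance reaches additive error $\delta$ in the same order of iterations.

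## 1 INTRODUCTION

Policy improvement in reinforcement learning is usually understood through actions: estimate advantages, then move toward the actions that have large ones. Anonymous (2026) proposes to work with states instead. Their method, preimage matching (PIM), computes where the current policy tends to be before it reaches the goal. It then selects the policy whose state occupancy is closest to that distribution in an $f$-divergence.

Write $J_k$ for the goal occupancy at iteration $k$ and $J^*$ for its optimal value. Their Theorem 1 asserts that $J_{k+1}\ge\min\{C_kJ_k,J^*\}$ for some $C_k>1$. The factor constructed in the proof is always below $1/\gamma$. Their Corollary 2 deduces an iteration bound of order $1/((1-\gamma)\delta)$, with an implicit factor $\log(J^*/J_0)$. We ask: *which divergences make preimage matching a policy improvement method, and how fast can the best of them be?*

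| Method | Error | Iterations |
|---|---|---|
| Policy iteration and mirror descent (Johnson et al., 2023) | additive | $O\big(\frac{1}{1-\gamma}\log\frac1\delta\big)$ |
| PIM as claimed (refuted by Proposition 3) | additive | $O\big(\frac{\log(J^*/J_0)}{(1-\gamma)\delta}\big)$ |
| **This paper**, any goal | relative | $\log^*\frac{J^*}{J_0}+O\big(\frac1{1-\gamma}\log\frac1\delta\big)$ |
| **This paper**, absorbing goal, worst case over $\gamma$ | relative | $\log^*\frac{J^*}{J_0}+\Theta\big(\frac1\delta\big)$ |

We make four contributions.

- We prove a policy improvement theorem for PIM whose factor $C_k$ is explicit and unbounded as $J_k/J^*\to0$. It assumes only that the goal has positive occupancy (Theorem 1, Corollary 2).
- We show that no fixed strictly convex $f$ gives monotone improvement or convergence to the optimum. This refutes both statements of Anonymous (2026) (Proposition 3).
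- We prove that our recursion is exactly optimal among all sequences of $f$-divergences (Theorem 4).
- We give guarantees that need no knowledge of $J^*$, including one for the original algorithm with a single fixed divergence (Theorem 5).

## 2 RELATED WORKS

**Goal reaching as distribution matching.** State occupancies have been matched to fixed targets by Lee et al. (2019) and Agarwal et al. (2023). Zhang et al. (2022) treat an intermediate state as a latent variable, as PIM does. Tsao et al. (2026) derive a dense reward from the visitations of successful episodes and show that it preserves optimality under deterministic dynamics. The only convergence analysis of iterated preimage matching that we know of is that of Anonymous (2026).

**Rates of policy improvement.** Policy iteration and adaptive policy mirror descent converge at rate $\gamma^k$, which is optimal for that family (Johnson et al., 2023). Multi-step greedy methods contract faster by solving a surrogate MDP at each iteration (Efroni et al., 2018). The action-level counterpart of PIM is success conditioning, which is monotone and converges (Štrupl et al., 2022; Russo, 2026). Brun & Sun (2026) bound its iteration count by $O(\delta^{-p})$, with an instance-dependent $p>1$. These analyses rest on statewise comparisons of values, which a single projection of the state occupancy does not provide.

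**The choice of divergence.** For action distributions, Ghosh et al. (2020) observed that a mismatch between target and projection can cause convergence to a suboptimal policy. They addressed it with $\alpha$-divergences and annealing. The hockey-stick divergence is standard in information theory (Sason & Verdú, 2016). Theorem 5 borrows two classical devices: the first-order inequality for log-optimal portfolios (Bell & Cover, 1988) and the Frank–Wolfe step schedule (Jaggi, 2013).

## 3 PRELIMINARIES

**Notation.** The MDP has finite state and action sets, kernel $P$, discount $\gamma\in(0,1)$, initial distribution $\rho$ and goal state $g$. Policies are stationary and may be randomized. Logarithms are natural. We write $\log^*b$ for the number of applications of $\log$ needed to bring $b$ to at most $1$. For example, $\log^*b\le4$ whenever $b\le10^{10^6}$.

**Discounted occupancy measure.** Let
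$$d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^\pi(S_t=s),\qquad J^*=\max_\pi d^\pi(g).$$
The set $\mathcal D$ of these measures is a convex polytope (Puterman, 1994, Sec. 6.9). For an iterate $\pi_k$, put $d_k=d^{\pi_k}$ and $J_k=d_k(g)$. Its *relative gap* is
$$\varepsilon_k=J^*/J_k-1 .$$
Note that $J^*-J_k\le\varepsilon_k$. We assume throughout that $J_0>0$.

**Goal preimage.** Let $\tau=\min\{t\ge0:S_t=g\}$ and $h_k(s)=\mathbb E^{\pi_k}[\gamma^\tau\mid S_0=s]$, with $\gamma^\infty=0$. By the strong Markov property, the goal occupancy from $s$ is $h_k(s)$ times the goal occupancy from $g$. The preimage distribution of Anonymous (2026) is therefore
$$c_k(s)=\frac{d_k(s)h_k(s)}{Z_k},\qquad Z_k=\langle d_k,h_k\rangle=\frac{J_k}{c_k(g)} .$$

**Preimage matching.** For convex $f$ on $(0,\infty)$ with $f(1)=0$, let $D_f(d\|c)=\sum_sc(s)f(d(s)/c(s))$. As usual, $f(0)$ is defined as a limit, and a state with $c(s)=0<d(s)$ contributes $d(s)\lim_{x\to\infty}f(x)/x$. A *run* of PIM is any sequence satisfying
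$$\pi_{k+1}\in\arg\min_\pi D_{f_k}(d^\pi\,\|\,c_k).\tag{1}$$
Algorithm 1 of Anonymous (2026) is the case $f_k\equiv f$.

**Goal leakage.** Fix $\lambda\in[1-\gamma,1]$ such that $1-\gamma P(g\mid g,a)\le\lambda$ for every action $a$, and put $\Lambda=\lambda/(1-\gamma)\ge1$. The choice $\lambda=1$ is always valid. For an absorbing goal we take $\lambda=1-\gamma$, so that $\Lambda=1$.

## 4 METHOD: ONE-SIDED MATCHING TO THE GOAL'S PREIMAGE

We charge a policy only at states where its occupancy falls below a given fraction of the preimage. For $0<\beta\le1$, the function $f(x)=(\beta-x)_+$ gives the hockey-stick divergence
$$E_\beta(d\|c)=\sum_s\big(\beta c(s)-d(s)\big)_+ .$$
Sec. 4.1 identifies how large $\beta$ can be before a minimizer may fall short at the goal itself. Sec. 4.2 states the resulting algorithm.

### 4.1 Policy improvement theorem

Let
$$z_n=\lambda\sum_{i=1}^n\gamma^{-i}=\Lambda(\gamma^{-n}-1),\qquad n\ge0,$$
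and let $\Phi$ be the piecewise linear function with $\Phi(z_n)=\lambda n$. Its slope on $[z_{n-1},z_n]$ is $\gamma^n$. It is therefore a concave increasing bijection of $[0,\infty)$, and
$$\Phi(z)=\min_{n\ge1}\big\{\lambda n+\gamma^n(z-z_n)\big\}.\tag{2}$$
Two simpler bounds are
$$\Phi(z)\le\gamma z,\qquad \Phi(z)\le\Lambda\log(1+z/\Lambda).\tag{3}$$
The first is the term $n=1$ of (2). The second holds at each $z_n$ because $1-\gamma\le\log(1/\gamma)$, and between these points by concavity of the logarithm.

**Theorem 1.** *Let $\pi_k$ be any policy with $J_k>0$, and define*
$$C_k=\frac{1+\varepsilon_k}{1+\Phi(\varepsilon_k)} .$$
*Let $0<\theta\le C_k$ and $\beta=\theta Z_k$. Then $\beta\le1$, and every minimizer $\pi_{k+1}$ of $E_\beta(d^\pi\|c_k)$ satisfies*
$$J_{k+1}\ge\theta J_k .$$
*In particular, the choice $\theta=C_k$ gives $\varepsilon_{k+1}\le\Phi(\varepsilon_k)$. Moreover, $C_k>1$ unless $\pi_k$ is optimal.*

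**Corollary 2.** *If $\theta=C_k$ at every iteration, then $J_k$ increases to $J^*$, and $\varepsilon_k\le\delta$ whenever*
$$k\ \ge\ \log^*\varepsilon_0+1+\frac{3}{1-\gamma}\log\Big(1+\frac\lambda\delta\Big).$$
*For an absorbing goal, $k\ge\log^*\varepsilon_0+1+3/\delta$ suffices.*

The factor claimed by Anonymous (2026) is $(B+J_k)/(\gamma B+J_k)$ for a certain occupancy mass $B$. Their corollary replaces $B$ by $J^*-J_k$, which amounts to $\varepsilon_{k+1}\le\gamma\varepsilon_k$. This is the first of the infinitely many linear bounds in (2).

The other bounds matter most when success is rare. Take an absorbing goal with $\gamma=0.99$, $J^*=1/2$ and $J_0=10^{-100}$. Gaining a factor $1/\gamma$ per step would take over 22,000 iterations to reach $J^*/2$. By (3), Theorem 1 gets there within five.

### 4.2 The complete algorithm

> **One-sided preimage matching.** For $k=0,1,\dots$:
> 1. *Policy evaluation.* Compute $d_k$ and $c_k$.
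> 2. *Threshold.* Set $\beta_k=C_kJ_k/c_k(g)$.
> 3. *Policy improvement.* Take any $\pi_{k+1}\in\arg\min_\pi E_{\beta_k}(d^\pi\|c_k)$.

Step 3 is a linear program over occupancy measures. Like a Polyak step size, the threshold uses the optimal value $J^*$. An exact line search over $\beta\in(0,1]$ that keeps the best resulting policy inherits the guarantee without knowing $J^*$. Sec. 5.3 gives an alternative that needs neither $J^*$ nor a search.

## 5 ANALYSIS

- **Q1** Could one fixed divergence give monotone improvement? (Sec. 5.1)
- **Q2** Could another sequence of divergences converge faster? (Sec. 5.2)
- **Q3** What can be guaranteed without knowing $J^*$? (Sec. 5.3)

### 5.1 A fixed divergence can converge to the worst policy (Q1)

**Proposition 3.** *Fix $\gamma\in(0,1)$ and a strictly convex $f$. There is an MDP with four states, an absorbing goal and one binary decision, with the following property. From any full-support policy, the iterates of (1) with $f_k\equiv f$ keep full support, and $J_k$ decreases strictly to $\min_\pi d^\pi(g)$.*

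*For $f(x)=x\log x$, this minimum can be made arbitrarily close to $0$ while $J^*$ is arbitrarily close to $\gamma$.*

The case $f(x)=x\log x$ meets all the hypotheses of Theorem 1 and Corollary 2 of Anonymous (2026), so both are false as stated. Their proof moves mass from one state to the goal while holding every other coordinate fixed. Such a move need not stay in $\mathcal D$. In our example, $\mathcal D$ is a segment along which three coordinates change together.

### 5.2 No sequence of divergences is faster (Q2)

Write $\Phi^k$ for the $k$-fold iterate of $\Phi$.

**Theorem 4.** *Fix $\gamma\in(0,1)$, $\lambda\in[1-\gamma,1]$, $\varepsilon_0>0$ and an integer $K\ge1$. There is a finite MDP with leakage parameter $\lambda$, and an initial policy with relative gap $\varepsilon_0$, such that every sequence $f_0,\dots,f_{K-1}$ admits a run with*
$$\varepsilon_k=\Phi^k(\varepsilon_0),\qquad 0\le k\le K.\tag{4}$$
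*If every $f_k$ is strictly convex and $\varepsilon_0$ lies outside a countable set depending only on $\gamma$ and $\lambda$, then every run satisfies (4).*

Theorems 1 and 4 show that $\Phi^k(\varepsilon_0)$ is exactly the best worst-case guarantee for PIM, even if the divergences are chosen with full knowledge of the MDP. For strictly convex divergences, favorable tie-breaking does not help.

For absorbing goals this also makes Corollary 2 sharp. If $\varepsilon_0>1$, $\delta\le1$ and $\gamma$ is close enough to $1$, then (4) needs more than
$$\log^*\varepsilon_0+2/\delta-3\tag{5}$$
iterations to reach relative gap $\delta$ (App. A.4).

### 5.3 Divergences chosen in advance (Q3)

Consider the power divergences
$$f^{(1)}(x)=-\log x,\qquad f^{(\alpha)}(x)=\frac{x^{1-\alpha}-1}{\alpha-1}\quad(\alpha>1).$$
The case $\alpha=1$ is the reverse KL divergence that arises in the variational derivation of PIM.

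**Theorem 5.** *Consider any run of (1) with $f_k=f^{(\alpha_k)}$.*

*(a) If $\alpha_k=1$, then*
$$J_{k+1}\ge \frac{J^*}{1+\Lambda\log(1/J_k)}.$$

*(b) If $\alpha_k\equiv\alpha>1$, then*
$$\log\frac{J^*}{J_k}\le e^{-k/\alpha}\log\frac{J^*}{J_0}+\frac{\Lambda}{\alpha-1}.$$

*(c) Let $m\ge\log^*(1/J_0)$ be an integer. Set $\alpha_k=1$ for $k<m$ and $\alpha_{m+i}=(i+3)/2$ for $i\ge0$. Then*
$$J^*-J_{m+i}\le\frac{8\Lambda}{i+2}.$$

Part (b) applies to the original algorithm without any change. With $\alpha=1+2\Lambda/\delta$, it reaches $(1-\delta)J^*$ once $k\ge\alpha\log\big(2\log(J^*/J_0)/\delta\big)$. Part (c) converges to the optimal value. For an absorbing goal it reaches additive error $\delta$ within $\log^*(1/J_0)+8/\delta$ iterations. Neither part asserts monotonicity.

## 6 CONCLUSION AND FUTURE WORK

Preimage matching is a valid form of policy improvement when its divergence adapts to the current gap. Its optimal worst-case behavior is the scalar recursion $\varepsilon\mapsto\Phi(\varepsilon)$. Extending the analysis to learned preimages and approximate projections remains open.

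**Limitations.** Like Anonymous (2026), we analyze exact evaluation and exact projection. A projection optimizes over the whole occupancy polytope and can cost as much as solving the MDP, so our iteration counts do not imply a running-time advantage over policy iteration. The MDP in Theorem 4 grows with $K$, and its initial policy is deterministic, although it visits every state. Our results do not bear on the experiments reported for the practical version of PIM.

## A THEORETICAL DERIVATIONS AND PROOFS

### A.1 Two lemmas

The first lemma limits how much preimage mass can lie away from the goal.

**Lemma 6.** *Let a policy have occupancy $d$, goal occupancy $J>0$ and $h(s)=\mathbb E_s[\gamma^\tau]$. For every $\psi:\mathcal S\to[0,1]$ and every $\alpha>1$,*
$$\sum_{s\ne g}d(s)h(s)\psi(s)\le J\,\Phi\Big(\frac1J\sum_{s\ne g}d(s)\psi(s)\Big),\tag{6}$$
$$\sum_sd(s)h(s)^\alpha\le J\Big(1+\frac{\Lambda}{\alpha-1}\Big).\tag{7}$$

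*Proof.* Let $I=(1-\gamma)\sum_{t\ge1}\gamma^t\Pr(S_{t-1}\ne g,\ S_t=g)$. The flow equation at $g$ reads
$$J=(1-\gamma)\rho(g)+\gamma P^\pi(g\mid g)J+I,$$
so $I\le\lambda J$. For $i\ge1$ put $M_i=\sum_sd(s)\Pr_s(\tau=i)$. By the Markov property,
$$M_i=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(S_t,\dots,S_{t+i-1}\ne g,\ S_{t+i}=g)\le\gamma^{-i}I\le\lambda J\gamma^{-i}.$$

Let $z=J^{-1}\sum_{s\ne g}d(s)\psi(s)$ and fix $n\ge1$. Pointwise, $h\psi\le\gamma^n\psi+(h-\gamma^n)_+$. Jensen's inequality gives $(h(s)-\gamma^n)_+\le\mathbb E_s(\gamma^\tau-\gamma^n)_+$. Hence the left side of (6) is at most
$$\gamma^nJz+\sum_{i=1}^nM_i(\gamma^i-\gamma^n)\le J\big(\gamma^nz+\lambda n-\gamma^nz_n\big).$$
Minimizing over $n$ and using (2) proves (6).

Jensen's inequality also gives $h(s)^\alpha\le\mathbb E_s\gamma^{\alpha\tau}$. So the left side of (7) is at most
$$J+\sum_{i\ge1}M_i\gamma^{\alpha i}\le J+\frac{\lambda J}{\gamma^{1-\alpha}-1}.$$
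Finally, $\gamma^{1-\alpha}-1\ge(\alpha-1)\log(1/\gamma)\ge(\alpha-1)(1-\gamma)$. ∎

**Lemma 7.** *Let $a\ge0$. Suppose nonnegative numbers satisfy $x_0\le b$ and $x_{k+1}\le a+\log(1+x_k)$. Then $x_k\le2a+3$ for all $k\ge\log^*b$.*

*Proof.* Let $m=\log^*b$, and let $b_k$ be the $k$-fold logarithm of $b$. Then $b_k>1$ for $k<m$, and $b_m\le1$. We use $\log(2a+4)\le a+2$.

If $k<m$ and $x_k\le b_k+2a+2$, then $1+x_k\le(2a+4)b_k$. It follows that $x_{k+1}\le b_{k+1}+2a+2$. By induction, $x_m\le2a+3$. This bound persists because $a+\log(2a+4)\le2a+2$. ∎

### A.2 Policy improvement and iteration complexity

**Proof of Theorem 1.** Write $d,h,J,Z$ for $d_k,h_k,J_k,Z_k$. Put $R(z)=(1+z)/(1+\Phi(z))$, so that $C_k=R(\varepsilon_k)$.

**The threshold is admissible.** By (2),
$$\frac1{R(z)}=\min_{n\ge1}\Big\{\gamma^n+\frac{1-\gamma^n+\lambda n-\gamma^nz_n}{1+z}\Big\}.$$
Each numerator is positive because $\gamma^nz_n\le\lambda n$. Hence $R$ is increasing. Taking $\psi\equiv1$ in (6) and using $\varepsilon_k\le1/J-1$ gives
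$$Z\le J\big(1+\Phi(1/J-1)\big)=\frac1{R(1/J-1)}\le\frac1{C_k}.\tag{8}$$
Thus $\beta\le1$.

**First-order optimality.** The new occupancy $d'=d_{k+1}$ minimizes the finite convex function
$$q\mapsto\sum_s\big(\theta d(s)h(s)-q(s)\big)_+$$
over $\mathcal D$. At a minimizer of a finite convex function over a convex set, some subgradient has nonnegative inner product with every feasible direction (Rockafellar, 1970, Theorem 27.4). Write this subgradient as $-\psi$. Then:

- $\psi$ takes values in $[0,1]$;
- $\psi=1$ where $d'<\theta dh$, and $\psi=0$ where $d'>\theta dh$;
- $\langle q,\psi\rangle\le L:=\langle d',\psi\rangle$ for every $q\in\mathcal D$.

**Excluding a shortfall at the goal.** Suppose that $d'(g)<\theta J$. Since $h(g)=1$, we have $\psi(g)=1$. Taking $q$ to be an optimal occupancy gives $L\ge J^*$. Taking $q=d$ gives
$$\sum_{s\ne g}d(s)\psi(s)\le L-J.$$
Wherever $\psi>0$ we have $d'\le\theta dh$, and the inequality is strict at $g$. Together with (6), this yields
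$$L<\theta\sum_sd(s)h(s)\psi(s)\le\theta J\big(1+\Phi(L/J-1)\big).$$
Therefore $\theta>R(L/J-1)\ge R(J^*/J-1)=C_k$, a contradiction. So $J_{k+1}\ge\theta J$.

For $\theta=C_k$ this says $1+\varepsilon_{k+1}\le1+\Phi(\varepsilon_k)$. If $\varepsilon_k>0$, then $C_k>1$ by (3). ∎

**Proof of Corollary 2.** By (3), $\varepsilon_{k+1}\le\gamma\varepsilon_k$, which gives monotone convergence. A gap that reaches zero stays zero, so we may assume that the gaps below are positive.

**The first iterations.** Put $x_k=\varepsilon_k/\Lambda$ and $m=\log^*\varepsilon_0$. By (3), $x_{k+1}\le\log(1+x_k)$. Lemma 7 with $a=0$ gives $x_m\le3$. Hence $x_k\le\log(1+\log4)<1$ for $k\ge m+2$.

**The remaining iterations.** Let $\eta=(1-\gamma)/(2\gamma)$. Since $\gamma^{-i}\ge1+2\eta i$, we have $z_n\ge\lambda n(1+\eta(1+n))$. The right side is convex in $n$, and $\Phi^{-1}$ is linear between consecutive points $\lambda n$. Therefore
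$$\Phi^{-1}(\lambda w)\ge\lambda w\big(1+\eta(1+w)\big)\qquad\text{for all } w\ge0.$$
Apply this with $w=\varepsilon_{k+1}/\lambda$, noting that $\varepsilon_k\ge\Phi^{-1}(\varepsilon_{k+1})$. With $q_k=1+\lambda/\varepsilon_k$, we get
$$q_k\le\frac{(1+w)(1+\eta w)}{w(1+\eta+\eta w)}=q_{k+1}\Big(1-\frac{1-\gamma}{1+\gamma+x_{k+1}}\Big).$$
For $k\ge m+1$, the last factor is at most $e^{-(1-\gamma)/3}$. Thus $q_{m+1+i}\ge e^{(1-\gamma)i/3}$.

Since $\varepsilon_k\le\delta$ is equivalent to $q_k\ge1+\lambda/\delta$, the first bound follows. For the second, use $\lambda=1-\gamma$ and $\log(1+u)\le u$. ∎

### A.3 The counterexample

**Proof of Proposition 3.** The states are $s_0,s_1,s_2,g$. The process starts at $s_0$, which is the only state with a choice of action.

Each of $s_1,s_2$ moves to $g$ with its own fixed probability and otherwise stays put. A probability $r\in(0,1)$ gives $h=\gamma r/(1-\gamma+\gamma r)$. We may therefore prescribe $h(s_1)=u$ and $h(s_2)=v$ for any $0<v<u<\gamma$.

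Let $0<\eta<1-u$. At $s_0$, action A leads to $s_1$. Action B leads to $g$ or $s_2$, with probabilities that make the expected next value of $h$ equal to $u+\eta$. If A has probability $p$, then $d_p(s_0)=1-\gamma$, and on $(s_1,s_2,g)$,
$$d_p=\gamma\big(p(1-u),\ (1-p)(1-u-\eta),\ u+(1-p)\eta\big).$$
The goal occupancy is strictly decreasing in $p$.

For $p\in(0,1)$ the preimage $c_p$ has full support, and its normalizer $Z$ lies in $[\gamma u,1]$. Let $G(p',p)=D_f(d_{p'}\|c_p)$, which is convex in $p'$.

**Every update favors the worse action.** At $p'=p$, the ratios $d_p/c_p$ equal $Z/h$. In terms of the one-sided derivatives $f'_\pm$, the right derivative of $G(\cdot,p)$ at $p$ is $\gamma$ times
$$(1-u)\big[f'_+(Z/u)-f'_-(Z/v)\big]+\eta\big[f'_-(Z/v)-f'_-(Z)\big].\tag{9}$$
The first bracket is negative by strict convexity. It is upper semicontinuous in $Z$, so its maximum over $[\gamma u,1]$ is negative. The second bracket is bounded on this interval.

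Fix $\eta$ small enough that (9) is negative on the whole interval. Then every minimizer $p'$ exceeds $p$.

**Full support is preserved.** For $p'$ close to $1$, the ratio $d_{p'}/c_p$ exceeds $Z$ at $s_1$ and is below $Z$ at $s_2$ and $g$. Increasing $p'$ moves mass from $s_2$ and $g$ to $s_1$. By strict convexity, this strictly increases $G$. Hence every minimizer is below $1$.

**The limit.** The iterates $p_k$ increase strictly to some $\bar p$. Suppose $\bar p<1$. By continuity of $G$ on $(0,1)^2$, the point $\bar p$ minimizes $G(\cdot,\bar p)$ over $(0,1)$. This contradicts the negativity of (9). So $p_k\to1$, the worst policy.

For $f(x)=x\log x$, expression (9) equals $(1-u-\eta)\log v-(1-u)\log u$. For any admissible $u$ and $\eta$, this is negative once $v$ is small enough. Taking $u$ near $0$ and $u+\eta$ near $1$ proves the last assertion. ∎

### A.4 The lower bound

**Proof of Theorem 4.** We construct policies $\sigma_0,\dots,\sigma_K$ such that, away from the start state, the preimage of each is proportional to the occupancy of the next. Throughout this proof, $\varepsilon_j$ denotes $\Phi^j(\varepsilon_0)$ and $J_j$ denotes $\gamma/(1+\varepsilon_j)$.

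**One clock for each iteration.** For $0\le j\le K$, write
$$\varepsilon_j=w_jz_{n_j}+(1-w_j)z_{n_j-1},\qquad n_j\ge1,\quad 0<w_j\le1.$$
The integers $n_j$ are nonincreasing in $j$. Put $\omega_j(n_j)=w_j$ and $\omega_j(n_j-1)=1-w_j$. Then
$$\varepsilon_j=\sum_n\omega_j(n)z_n,\qquad\varepsilon_{j+1}=\lambda\sum_n\omega_j(n)\,n .\tag{10}$$

Clock $j$ consists of disjoint directed paths, one with $n$ nodes for each $n$ such that $\omega_j(n)>0$. Let $X_j$ be its set of nodes. Define a Markov chain $Q_j$ on $\{s_0,g\}\cup X_j$ as follows.

- Each node moves to the next node of its path, and the last node moves to $g$.
- From $s_0$, the clock *starts*. This means drawing $N$ with $\Pr(N=n)\propto\omega_j(n)\gamma^{-n}$ and moving to the first node of the path with $N$ nodes, or to $g$ if $N=0$.
- From $g$, the clock starts with probability $\ell=(\lambda-1+\gamma)/\gamma\in[0,1]$. Otherwise the chain stays at $g$.

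Let $m_j$ be the occupancy of this chain from $s_0$. Let $r_j(x)$ be the number of steps from node $x$ to $g$, and put $F=\gamma(1-\gamma+\ell\,m_j(g))$. The flow equations give $\lambda m_j(g)=F\,\mathbb E\gamma^N$ and, for $x$ on the path with $n$ nodes,
$$m_j(x)=F\Pr(N=n)\gamma^{n-r_j(x)}=\lambda\,m_j(g)\,\omega_j(n)\,\gamma^{-r_j(x)}.\tag{11}$$
Summing (11), and using (10) and $m_j(s_0)=1-\gamma$, we obtain
$$m_j(g)=J_j,\qquad\sum_{x\in X_j}m_j(x)=J_j\varepsilon_j,\qquad\sum_{x\in X_j}m_j(x)\gamma^{r_j(x)}=J_j\varepsilon_{j+1}.\tag{12}$$
Let $\mu_j$ and $\nu_j$ be the probability distributions on $X_j$ proportional to $m_j$ and $m_j\gamma^{r_j}$, respectively. Both have full support.

**The MDP.** The state set is $\{s_0,g\}\cup X$, where $X=X_0\times\dots\times X_K$. The start state is $s_0$, which is never revisited. One action, $\star$, leads to $g$ from every state. Hence $J^*=\gamma$.

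Action $j\in\{0,\dots,K\}$ takes one step of $Q_j$, reading a state $x\in X$ as its coordinate $x_j$. If the result is $g$, the next state is $g$. If the result is a node, that node becomes coordinate $j$ of the next state. The other coordinates $i$ are then drawn independently, from $\nu_i$ if $i<j$ and from $\mu_i$ if $i>j$.

Every action has $P(g\mid g,a)\ge1-\ell$, so $\lambda$ is a valid leakage parameter. For $v\in\mathbb R^{X_j}$, define
$$T_jv=\nu_0\otimes\dots\otimes\nu_{j-1}\otimes v\otimes\mu_{j+1}\otimes\dots\otimes\mu_K .$$
The key identity is $T_j\nu_j=T_{j+1}\mu_{j+1}$.

**A run common to all divergences.** Let $\sigma_j$ always play action $j$, and take $\sigma_0$ as the initial policy. Let $d_j$ be the occupancy of $\sigma_j$. By (12),
$$d_j(g)=J_j,\qquad d_j|_X=J_j\varepsilon_j\,T_j\mu_j.$$
In particular, $\sigma_j$ has relative gap $\varepsilon_j$. On $X$ we have $h_j(x)=\gamma^{r_j(x_j)}$, so for $j<K$,
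$$(d_jh_j)|_X=J_j\varepsilon_{j+1}T_j\nu_j=\frac{J_j}{J_{j+1}}\,d_{j+1}|_X .$$
The same proportion holds at $g$. Thus $c_j$ has full support, and $d_{j+1}/c_j$ is constant outside $s_0$.

Every $d\in\mathcal D$ has $d(s_0)=1-\gamma$. For every convex $f$, Jensen's inequality gives
$$\sum_{s\ne s_0}c_j(s)f\Big(\frac{d(s)}{c_j(s)}\Big)\ge(1-c_j(s_0))\,f\Big(\frac{\gamma}{1-c_j(s_0)}\Big),\tag{13}$$
with equality at $d=d_{j+1}$. So $\sigma_0,\dots,\sigma_K$ is a run for every sequence of divergences, and it satisfies (4).

**Tie-breaking does not help.** Suppose no $\Phi^j(\varepsilon_0)$ equals a breakpoint $z_n$. Since $\Phi$ is injective, this excludes only countably many values of $\varepsilon_0$. It ensures that $w_j<1$ for all $j$.

For strictly convex $f$, equality in (13) forces $d=d_{j+1}$. That argument used only that the target is positive and proportional to $d_{j+1}$ outside $s_0$. By induction along the run, it therefore suffices to prove the following claim: *every policy $\pi$ with occupancy $d_k$ has $h^\pi=h_k$ on $X$.*

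Let
$$v_j=\gamma\sum_sd_k(s)\,\pi(j\mid s)\,Q_j(\cdot\mid s)\big|_{X_j}\ \ge0$$
be the flow that $\pi$ sends into clock $j$ through action $j$. Let $\bar v$ be the corresponding flow of $\sigma_k$ through action $k$. The flow equations on $X$ give
$$\sum_jT_jv_j=d_k|_X=T_k\bar v.$$
Put $u_k=v_k-\bar v$ and $u_j=v_j$ for $j\ne k$. Then $\sum_jT_ju_j=0$.

Suppose $n_j\ge2$, so that both paths of clock $j$ are nonempty. Their first nodes are entered only when the clock starts. Hence $u_j$ lies in the hyperplane $W_j$ of vectors whose entries at these two nodes are in the ratio $w_j:\gamma(1-w_j)$. By (11), the corresponding ratio for $\nu_j$ is $w_j:(1-w_j)$, so $\nu_j\notin W_j$. Let $\Pi_j$ be the linear projection onto $W_j$ along $\nu_j$.

Assume $u_0=\dots=u_{j-1}=0$, and apply $\Pi_j$ to tensor factor $j$ of $\sum_iT_iu_i=0$. This annihilates every term with $i>j$ and fixes $T_ju_j$. Hence $u_j=0$. The indices with $n_j\ge2$ form an initial segment, so $u_j=0$ for all of them.

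There are now two cases. Recall that $d_k$ is positive at every state.

- If $n_k\ge2$, then $v_k=\bar v$, and nonnegativity forces $v_j=0$ for all $j\ne k$. The first equality means that $\pi$ plays action $k$ surely wherever that action can lead into $X$. At every other state, no action used by $\pi$ leads into $X$. So $\pi$ and $\sigma_k$ have the same transition kernel.
- If $n_k=1$, the actions with $n_j\ge2$ carry no flow into $X$. All remaining actions send every state of $X$ to $g$. So $h^\pi=\gamma=h_k$ on $X$.

This proves the claim and the theorem. ∎

**Proof of (5).** For $\lambda=1-\gamma$,
$$\Phi(z_n)=\frac{1-\gamma}{\log(1/\gamma)}\log(1+z_n),\qquad\Phi(z_{n+1})-\Phi(z_n)=1-\gamma.$$
So $\Phi(z)\to\log(1+z)$ locally uniformly as $\gamma\to1$. Therefore $\Phi^k(\varepsilon_0)\to x_k$ for each $k$, where $x_0=\varepsilon_0$ and $x_{k+1}=\log(1+x_k)$.

Let $m=\log^*\varepsilon_0\ge1$. Comparison with iterated logarithms gives $x_k>1$ for $k\le m-1$. The inequality $\log(1+x)\ge2x/(2+x)$ gives $1/x_{k+1}\le1/x_k+1/2$. Hence $1/x_{m-1+i}<1+i/2$, and $x_k>\delta$ for all $k\le m+2/\delta-3$. These finitely many strict inequalities also hold for $\Phi^k(\varepsilon_0)$ when $\gamma$ is close enough to $1$. ∎

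### A.5 Power divergences

**Proof of Theorem 5.** Fix $k$ with $J_k>0$, and write $c=c_k$, $d'=d_{k+1}$ and $\alpha=\alpha_k$. States outside the support of $c$ contribute nothing to the divergence, so all sums below run over that support. The objective is finite at $d_k$. Hence $d'$ is positive on the support, and in particular $J_{k+1}>0$.

**One step.** The derivative of $f^{(\alpha)}$ is $-x^{-\alpha}$. For an optimal occupancy $d^*$, we have
$$J^*\Big(\frac{c(g)}{J_{k+1}}\Big)^\alpha\le\sum d^*\Big(\frac c{d'}\Big)^\alpha\le\sum c^\alpha (d')^{1-\alpha}\le\sum c^\alpha d_k^{1-\alpha}.$$
The first inequality keeps only the goal term. The second is first-order optimality of $d'$. The third is an equality when $\alpha=1$, and otherwise states that $D_f(d'\|c)\le D_f(d_k\|c)$. Substituting $c=d_kh_k/Z_k$ gives
$$J^*(J_k/J_{k+1})^\alpha\le\sum_sd_k(s)h_k(s)^\alpha.\tag{14}$$

**Part (a).** For $\alpha=1$, the right side of (14) is $Z_k$. By (8), (3) and $\Lambda\ge1$, it is at most $J_k(1+\Lambda\log(1/J_k))$.

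**Part (b).** Let $y_k=\log(J^*/J_k)$. For $\alpha>1$, combining (14) with (7) and $\log(1+u)\le u$ gives
$$y_{k+1}\le\Big(1-\frac1\alpha\Big)y_k+\frac{\Lambda}{\alpha(\alpha-1)}.\tag{15}$$
Iterating (15) proves (b).

**Part (c).** Put $L_k=\log(1/J_k)$ and $a=\log(\Lambda/J^*)\ge0$. For $k<m$, part (a) gives $L_{k+1}\le a+\log(1+L_k)$. Lemma 7 with $b=1/J_0$ gives $y_m\le L_m\le2a+3$. Since $\log u\le u/e$,
$$J^*y_m\le2\Lambda/e+3\le4\Lambda.$$
Let $Y_i=(i+1)(i+2)\,y_{m+i}$. With $\alpha=(i+3)/2$, inequality (15) becomes
$$Y_{i+1}\le Y_i+4\Lambda\,\frac{i+2}{i+1}\le Y_i+8\Lambda.$$
Hence $J^*Y_i\le8\Lambda(i+1)$, and
$$J^*-J_{m+i}\le J^*y_{m+i}\le\frac{8\Lambda}{i+2}.\qquad∎$$
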